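# Rigidity of Black-Box Self-Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be improved without labels by projecting it onto any closed convex set known to contain the truth. Mohri, Schneider and Wu developed this principle for *coherence*, the agreement of a model with itself on equivalent prompts, and sought to show that coherence is also necessary. We prove its necessity for mechanisms that can only sample from the model.

Consider any closed convex constraint that says nothing about any prompt in isolation. Suppose a mechanism with a bounded number of samples enforces it and never makes the model worse, under even one smooth Bregman divergence. Then the constraint is coherence: the prompts fall into classes, and within each class the answer distributions agree up to a relabeling.

For the log loss, we classify the error that $N$ samples must incur on every such constraint. It is zero, or exponentially small, or of order $1/N$ up to a logarithm, and an explicit geometric condition decides which. Logical constraints obey a dichotomy: equivalence is enforced exactly with one sample, and everything else costs $\Theta(1/N)$. For agreement of final answers across reasoning traces, the error remains $\log(5/4)$ when the output space is large. Finally, a safe bounded mechanism can strictly improve every model that violates a constraint exactly when the constraint consists of linear equalities. In that case three samples suffice.

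## 1 Introduction

A language model often contradicts itself. It answers a question and its paraphrase differently, finds a statement more likely than one of its consequences, or ranks three options in a cycle. Each contradiction exposes an error without revealing any label. Methods of self-improvement try to turn such errors into progress.

Mohri, Schneider and Wu (2025) gave this idea a guarantee. If the ideal model lies in a closed convex set $\mathcal C$, the Bregman projection of a baseline onto $\mathcal C$ is at least as close to the ideal model as the baseline was. Their main example is the set of coherent models, and their thesis is that provable self-improvement must take this form. They support it with rigidity theorems for mechanisms that improve under a whole family of divergences. Those theorems assume a strictness margin or an affine model class, and general convex sets are left open.

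There is a basic obstacle to this thesis. Projection works for *every* closed convex set, so improvement alone cannot single out coherence. Accordingly, the rigidity theorems conclude that outputs are constant on the blocks of some partition, which may consist of singletons. They place no restriction on $\mathcal C$.

We show that the thesis becomes a theorem once access to the model is taken into account. A projection needs the model's exact probabilities. For a model behind a sampling interface these are hidden. For a reasoning model, the probability of a final answer is an intractable sum over traces. What a mechanism can do is ask related questions, read finitely many sampled answers, and respond. We study all mechanisms of this kind, with no limit on their computation.

**Improvement from Samples (Section 4).** One call to the model safely enforces coherence, and $N$ calls per prompt enforce any convex constraint with error $O(1/N)$. For linear equality constraints, a three-call rule strictly improves every violating model. Iterating it collects any prescribed fraction below one of the gain guaranteed by projection.

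**Characterization and Rigidity (Section 5).** Call a constraint *label-free* if it allows every answer distribution at each single prompt. Our main result, Theorem 8, says that the only label-free convex constraints that boundedly many samples can safely enforce are coherence constraints. A single divergence suffices, and no affine or strictness hypothesis is made. The surviving constraints are those generated by paraphrase, negation of a binary question, and reordering of answer options.

**The Price of Incoherent Constraints (Section 6).** For the log loss, let $H_N(\mathcal C)$ be the least error in safety and enforcement achievable with $N$ samples per prompt. Theorem 14 gives a trichotomy.

| Label-free closed convex constraint | $H_N(\mathcal C)$ |
|---|---|
| Coherence | $0$, already with one call |
| Any other nondegenerate system of linear equalities | $e^{-\Theta(N)}$ |
| Everything else | between $c/(N\log N)$ and $K/N$ |

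For logical constraints, the middle row is empty and the logarithm disappears. We also find the exact limiting price of answer-level coherence on large output spaces.

### 1.1 Related Work

**Projection and Label-Free Improvement.** That projection dominates an inconsistent forecast goes back to de Finetti; see Csiszár (1975) and Predd et al. (2009). Kong et al. (2026) and Kato (2026) use it for calibration without labels. Qiu et al. (2026) study a different notion of coherence, based on joint likelihood. Mohri, Schneider and Wu (2026) introduce answer-level coherence and study tractable substitutes for the exact projection. Our question is which constraints can be enforced from samples by any method.

**Sampling-Based Mechanisms.** Self-consistency (Wang et al., 2023) and sharpening (Huang et al., 2024) move probability toward answers the model already prefers. They change a model even when it equals a nondeterministic truth, so they are not safe in our sense. Jiang et al. (2026) post-process black-box samples to match a prescribed distribution of attributes. Our target is unknown and is constrained only through relations among prompts.

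**Bernoulli Factories.** The closest mathematics concerns simulating new coins from old (Keane and O'Brien, 1994) and range-preserving unbiased estimation (Hoeffding, 1984). Niazadeh, Paes Leme and Schneider (2021) prove that a polytope admits unbiased sampling of its vertices, with an unbounded number of flips, exactly when it is an affine slice of the cube. Paes Leme and Niazadeh (2026) make this efficient away from the boundary.

We borrow several ideas from this literature. The support principle in Lemma 4 appears in Paes Leme and Schneider (2022). Lemma 10 is in the spirit of the boundary obstruction of Niazadeh et al. for $k$-subsets, and our regular slices resemble their generic subspaces. The link between analyticity and exponential rates is due to Nacu and Peres (2005). Our problem adds a requirement on inputs *outside* the constraint set, which must be repaired without harm. To our knowledge, the resulting characterization and trichotomy are new.

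## 2 Preliminaries

### 2.1 Notation and probabilistic setting

Let $\mathcal X$ and $\mathcal Y$ be finite sets of prompts and answers, with $d=|\mathcal Y|\ge2$. Prompt $x$ has known probability $w_x>0$. A *cell* is a pair $i=(x,y)$, and we set $w_i=w_x$. The set of models is $\Pi=\Delta(\mathcal Y)^{\mathcal X}$, viewed as a set of vectors indexed by cells. Its direction space is denoted by $T$. A model is *positive* if all its coordinates are positive.

Throughout, $\mathcal C\subseteq\Pi$ is a nonempty closed convex set of possible truths, and $V\subseteq T$ is the direction space of its affine hull. We call $\mathcal C$ a *slice* if $\mathcal C=\Pi\cap\operatorname{aff}\mathcal C$. A slice is a polytope, and each of its facets is the zero set of a cell. A polytope is *simple* if the edge directions at every vertex are linearly independent. Equivalently, the affine functions defining the facets through each vertex are linearly independent.

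Constants $c,K>0$ may depend on $\mathcal C$ and $w$ and may change from line to line. They never depend on the number of samples.

### 2.2 Bregman divergences

A *generator* $F$ is a $C^2$ function on the relative interior of $\Delta(\mathcal Y)$ whose Hessian is positive definite on vectors of sum zero. For positive models, put
$$
\mathsf B_F(\pi\|p)=\sum_x w_x\big[F(\pi(x))-F(p(x))-\langle\nabla F(p(x)),\pi(x)-p(x)\rangle\big].
$$
On the boundary we allow any extension with values in $[0,\infty]$ that vanishes exactly when $\pi=p$.

The log loss corresponds to the relative entropy
$$
\mathsf D(\pi\|p)=\sum_i w_i\,\psi(\pi_i,p_i),\qquad \psi(a,b)=a\log\frac ab-a+b\ \ge\ (\sqrt a-\sqrt b)^2. \tag{1}
$$
The function $\psi$ is jointly convex, lower semicontinuous and homogeneous of degree one, with $\psi(0,b)=b$. By (1), $\mathsf D(\pi\|p)\ge c\|\pi-p\|^2$.

Write $\mathsf D(\mathcal C\|p)=\min_{\pi\in\mathcal C}\mathsf D(\pi\|p)$, which is convex in $p$. For positive $p$, the minimizer $\operatorname{Proj}(p)$ satisfies the Pythagorean inequality (Csiszár, 1975):
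$$
\mathsf D(\pi^*\|\operatorname{Proj}(p))\le \mathsf D(\pi^*\|p)-\mathsf D(\mathcal C\|p)\qquad\text{for all }\pi^*\in\mathcal C. \tag{2}
$$
No method can guarantee a gain above $\mathsf D(\mathcal C\|p)$, since the truth might be $\operatorname{Proj}(p)$.

## 3 Self-Improvement with Black-Box Access

### 3.1 Constraints and mechanisms

**Definition 1 (Label-free sets and coherence sets).** The set $\mathcal C$ is *label-free* if $\{\pi(x):\pi\in\mathcal C\}=\Delta(\mathcal Y)$ for every $x$. It is a *coherence set* if there are a partition $\mathcal X_1,\dots,\mathcal X_n$ of the prompts and permutations $\sigma_x$ of $\mathcal Y$ such that
$$
\mathcal C=\big\{\pi:\ \pi(x)=\sigma_x\theta_j\text{ for }x\in\mathcal X_j,\ \text{ where }\theta_1,\dots,\theta_n\in\Delta(\mathcal Y)\big\}.
$$

On a label-free set, every cell has minimum $0$ and maximum $1$, and all points of the relative interior are positive. Coherence sets are label-free. So are the sets expressing entailment, mutual exclusion, transitivity of preferences, or class balance.

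**Definition 2 (Sampling mechanisms).** An *$N$-sample mechanism* receives a query prompt, draws at most $N$ answers from the baseline $p$ at each prompt, and returns an answer. It may be adaptive and randomized, and it knows $\mathcal C$, $w$ and $F$. We write $M(p)\in\Pi$ for the law of its answer as a function of the query. A mechanism is *bounded* if it is an $N$-sample mechanism for some $N$.

We may draw all the samples in advance. Their table of counts $k$ is a sufficient statistic, so
$$
M(p)=\sum_k\beta_k(p)\,a_k,\qquad \beta_k(p)=\prod_x N!\prod_y\frac{p_{xy}^{k_{xy}}}{k_{xy}!},\qquad a_k\in\Pi. \tag{3}
$$
The polynomials $\beta_k$ are linearly independent on $\Pi$ and sum to one on its affine hull.

### 3.2 Problem formulation

**Definition 3 (Safety, enforcement and price).** A mechanism *enforces* $\mathcal C$ if $M(p)\in\mathcal C$ for every $p\in\Pi$. It is *safe* for $F$ if
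$$
\mathsf B_F(\pi^*\|M(p))\le\mathsf B_F(\pi^*\|p)\qquad\text{for all }p\in\Pi,\ \pi^*\in\mathcal C.
$$
It has *defect at most $h$* if, for all such $p$ and $\pi^*$,
$$
\mathsf D(\pi^*\|M(p))\le\mathsf D(\pi^*\|p)+h\qquad\text{and}\qquad \mathsf D(\mathcal C\|M(p))\le h. \tag{4}
$$
The *price* $H_N(\mathcal C)$ is the infimum of the defects of $N$-sample mechanisms.

The first inequality in (4) limits the harm done. The second limits the guaranteed gain that remains uncollected. All our upper bounds in Theorem 14 enforce $\mathcal C$ exactly.

Lower bounds on $H_N$ also apply to training a new model on $N$ self-generated samples per prompt. If the trained model satisfies (4) in expectation, its mean satisfies (4) by convexity.

**Lemma 4 (Supports and fixed points).** *Let $M$ be a bounded mechanism.*

1. *If $\operatorname{supp}q\subseteq\operatorname{supp}p$, then $\operatorname{supp}M(q)\subseteq\operatorname{supp}M(p)$.*
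2. *If $M$ is safe for some generator, then $M(p)=p$ on $\Pi\cap\operatorname{aff}\mathcal C$.*

*Proof.* In the first case, $\beta_k(q)>0$ implies $\beta_k(p)>0$. For the second, take $\pi^*=p\in\mathcal C$ to get $M(p)=p$. A polynomial identity on a convex set extends to its affine hull. ∎

## 4 Improvement from Samples

This section gives three mechanisms. The first two supply upper bounds for the later classification. The third determines when strict improvement is possible at no risk.

### 4.1 Enforcing coherence with one call

The following is the orbit average of Mohri, Schneider and Wu (2025, Section 4.7), read as a sampling rule.

**Proposition 5.** *Let $\mathcal C$ be a coherence set. Suppose the divergence is convex in its second argument and invariant under permutations of $\mathcal Y$, as relative entropy and squared Euclidean distance are. Then a safe mechanism enforces $\mathcal C$ with one call in total.*

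*Proof.* On query $x\in\mathcal X_j$, draw $x'\in\mathcal X_j$ with probability proportional to $w_{x'}$. Draw $y\sim p(x')$ and return $\sigma_x\sigma_{x'}^{-1}y$. The resulting model lies in $\mathcal C$, with $\theta_j$ equal to the weighted mean of the distributions $\sigma_{x'}^{-1}p(x')$. Jensen's inequality on each class gives safety. ∎

### 4.2 Improvement guarantees for general convex sets

**Proposition 6 (Smoothed projection).** *Let $\hat p_i=(k_i+1)/(N+d)$ be Laplace's estimator, and put $M(p)=\mathbb E\operatorname{Proj}(\hat p)$. Then $M$ enforces $\mathcal C$, and for all $\pi^*\in\mathcal C$,*
$$
\mathsf D(\pi^*\|M(p))\le \mathsf D(\pi^*\|p)-\mathsf D(\mathcal C\|\mathbb E\hat p)+\frac{d-1}{N+1}.
$$

*Proof.* Convexity and (2) bound the left side by $\mathbb E\,\mathsf D(\pi^*\|\hat p)-\mathsf D(\mathcal C\|\mathbb E\hat p)$. The standard binomial identity
$$
\mathbb E\frac{p_i}{k_i+1}=\frac{1-(1-p_i)^{N+1}}{N+1}
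$$
and Jensen's inequality give $\mathbb E\log(p_i/\hat p_i)\le\log\frac{N+d}{N+1}\le\frac{d-1}{N+1}$. Sum with weights $w_i\pi_i^*$. ∎

### 4.3 Strict improvement with three calls

**Theorem 7 (Risk-free improvement).** *Consider the log loss. If $\mathcal C$ is not a slice, some model outside $\mathcal C$ is left unchanged by every safe bounded mechanism.*

*If $\mathcal C$ is a slice and $0<\eta<1/4$, there is a safe three-call mechanism with a strictly positive guaranteed gain at every $p\notin\mathcal C$. Its iterates $p_t$ from any positive $p_0$ converge to a point of $\mathcal C$, and*
$$
\lim_{t\to\infty}\big[\mathsf D(\pi^*\|p_0)-\mathsf D(\pi^*\|p_t)\big]\ \ge\ (1-4\eta)\,\mathsf D(\mathcal C\|p_0)\qquad\text{for all }\pi^*\in\mathcal C.
$$

*Proof.* The first claim is Lemma 4. For a slice, use $\sum_iw_ip_i=1$ to write $\mathcal C=\{p\in\Pi:\mu(p)=0\}$, where $\mu(p)=\sum_iw_ip_i\varphi_i$ and the vectors $\varphi_i$ have Euclidean norm at most one.

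On query $x$, draw $y,y'\sim p(x)$. Independently draw a cell $i$ with probability $w_ip_i$. Return $y$ with probability
$$
\tfrac12-\tfrac\eta2\langle\varphi_{xy}-\varphi_{xy'},\varphi_i\rangle,
$$
and return $y'$ otherwise. Then
$$
M(p)_{xy}=p_{xy}(1+\eta f_{xy}),\qquad f_{xy}=\Big\langle\sum_{z}p_{xz}\varphi_{xz}-\varphi_{xy},\ \mu(p)\Big\rangle.
$$
We have $|f_i|\le2\|\mu(p)\|\le2$, and $\sum_iw_i\pi^*_if_i=\|\mu(p)\|^2$ for $\pi^*\in\mathcal C$. Since $u-u^2\le\log(1+u)\le u$ for $u\ge-1/2$, the gain satisfies
$$
(1-4\eta)\,\eta\|\mu(p)\|^2\ \le\ \sum_iw_i\pi^*_i\log(1+\eta f_i)\ \le\ \eta\|\mu(p)\|^2. \tag{5}
$$
This proves safety and strict gain.

The total gain of the iterates is at most $\mathsf D(\pi^*\|p_0)<\infty$, so $\mu(p_t)\to0$. Any limit point $p_\infty$ therefore lies in $\mathcal C$. The sequence $\mathsf D(p_\infty\|p_t)$ is nonincreasing and tends to zero along a subsequence, so $p_t\to p_\infty$. The upper bound in (5), with truth $p_\infty$, gives
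$$
\eta\sum_t\|\mu(p_t)\|^2\ge\mathsf D(p_\infty\|p_0)\ge\mathsf D(\mathcal C\|p_0).
$$
The lower bound in (5), with an arbitrary truth, completes the proof. ∎

For a coherence set, we can stop after any number of rounds and apply Proposition 5. This keeps the accumulated gain and enforces the constraint exactly. The next section shows that no other label-free constraint allows such a final step.

## 5 Characterization and Rigidity

**Theorem 8 (Black-box rigidity).** *Let $\mathcal C$ be a label-free closed convex set. Suppose that, for one generator $F$, some bounded mechanism is safe and enforces $\mathcal C$. Then $\mathcal C$ is a coherence set.*

By Proposition 5, this is an exact characterization for the log loss and for the squared loss.

Fix such a mechanism $M$. We first show that $\mathcal C$ is a simple polytope. Running $M$ on deterministic baselines then shows that it is a product of simplices. A trace argument finally excludes prompts that depend on several factors.

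### 5.1 Local structure

**Lemma 9 (First-order behavior).** *The set $\mathcal C$ is a slice, and every coefficient $a_k$ in (3) lies in $\mathcal C$. At every positive $p\in\mathcal C$, the derivative $M'(p)$ is the orthogonal projection of $T$ onto $V$ for the inner product*
$$
\langle u,u'\rangle_p=\sum_xw_x\nabla^2F(p(x))[u(x),u'(x)].
$$

*Proof.* By Lemma 4, each $p\in\Pi\cap\operatorname{aff}\mathcal C$ equals $M(p)$, which lies in $\mathcal C$. Thus $\mathcal C$ is a slice. If an affine function $\ell$ vanishes on $\mathcal C$, then $\sum_k\beta_k(p)\ell(a_k)=0$ on $\Pi$. Hence every $\ell(a_k)$ is zero, and $a_k\in\mathcal C$.

Fix $u\in T$ and a positive $\pi^*\in\mathcal C$. The function
$$
t\mapsto\mathsf B_F(\pi^*\|p+tu)-\mathsf B_F(\pi^*\|M(p+tu))
$$
is nonnegative near zero and vanishes at zero. Its derivative there, $-\langle u-M'(p)u,\pi^*-p\rangle_p$, must vanish. The vectors $\pi^*-p$ span $V$, and $M'(p)u\in V$ by enforcement. ∎

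**Lemma 10 (Simplicity).** *The polytope $\mathcal C$ is simple.*

*Proof.* Fix a vertex $v$. On $\mathcal C$ we have $p-v=\sum_k\beta_k(p)(a_k-v)$. Since $v$ is extreme, $\beta_k(v)=0$ whenever $a_k\ne v$. For these $k$, the linear functional $\lambda_k=\beta_k'(v)$ is nonnegative on the tangent cone of $\mathcal C$ at $v$. Differentiation gives
$$
u=\sum_{k:\,a_k\ne v}\lambda_k(u)(a_k-v)\qquad(u\in V).
$$
Let $e_1,e_2,\dots$ generate the extreme rays of this cone. When $u=e_l$, every term of the sum lies in the cone, so every nonzero term lies on the ray of $e_l$. Define $\Lambda_j=\sum t_k\lambda_k$, summing over those $k$ with $a_k-v=t_ke_j$ and $t_k>0$. Then $\Lambda_j(e_l)$ is $1$ if $j=l$ and $0$ otherwise. Thus the $e_j$ are linearly independent. ∎

### 5.2 Product structure

Call a cell *pure* if its zero set in $\mathcal C$ is a facet $G$; we then call it a cell *of* $G$. Two cells of $G$ are proportional on $\mathcal C$ and both have maximum one. They therefore define the same affine function $\ell_G$.

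Call a prompt *pure* if all its cells are pure. Two cells at one prompt are never equal on $\mathcal C$. So a pure prompt $x$ determines a set $S_x$ of $d$ distinct facets, with $\sum_{G\in S_x}\ell_G=1$.

**Lemma 11.** *In any label-free simple slice, the sets $S_x$ of any two pure prompts are equal or disjoint.*

*Proof.* Suppose $G_0\in S_x\cap S_{x'}$, and choose a vertex at which $\ell_{G_0}=1$. All other facets in $S_x\cup S_{x'}$ pass through it, so their functions $\ell_G$ are linearly independent. The sums of these functions over $S_x\setminus\{G_0\}$ and over $S_{x'}\setminus\{G_0\}$ both equal $1-\ell_{G_0}$. The two sets must coincide. ∎

For each facet $G$, fix a point $p^G$ in its relative interior. It vanishes exactly at the cells of $G$. Since $M(p^G)=p^G$, Lemma 4 yields
$$
q\in\Pi\text{ vanishes at all cells of }G\quad\Longrightarrow\quad M(q)\in G. \tag{6}
$$

**Lemma 12 (Product of simplices).** *There is an affine bijection from $\Delta(\mathcal Y)^n$ onto $\mathcal C$ of the form*
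$$
\pi(x)=\sum_{j=1}^n\alpha_{xj}\,\sigma_{xj}\theta_j, \tag{7}
$$
*where each $(\alpha_{xj})_j$ is a probability vector and the $\sigma_{xj}$ are permutations.*

*Proof.* Let $S_1,\dots,S_n$ be the distinct sets from Lemma 11, allowing $n=0$ for now. Let $f$ be the number of facets. Choose any $G_j\in S_j$ for each $j$, and define a deterministic baseline $q$ as follows. At a pure prompt with $S_x=S_j$, it selects the cell of $G_j$. At every other prompt, it selects a cell that is not pure.

By (6), $M(q)$ lies on every facet other than $G_1,\dots,G_n$. Simplicity gives $f-n\le\dim\mathcal C$.

The linear parts of the $\ell_G$ span the dual of $V$. The space of linear relations among them thus has dimension $f-\dim\mathcal C\le n$. It contains the indicators of the disjoint sets $S_1,\dots,S_n$, so these span it. The facet normals of a bounded polytope satisfy a relation with all coefficients positive. Hence every facet belongs to some $S_j$.

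Set $\theta_j=(\ell_G)_{G\in S_j}$. The affine map $\theta:\mathcal C\to\Delta(\mathcal Y)^n$ is injective. The points $M(q)$, over all choices of the $G_j$, map to all vertices of the product. So $\theta$ is bijective.

Now fix $x$. Since $\pi_{xy}$ has minimum zero, we can write
$$
\pi_{xy}=\sum_{j,z}c_{yjz}\theta_{jz}\qquad\text{with }\min_zc_{yjz}=0\text{ for each }j.
$$
The identity $\sum_y\pi_{xy}=1$ shows that $\sum_yc_{yjz}$ is a number $\alpha_{xj}$ independent of $z$, and that $\sum_j\alpha_{xj}=1$. Since $\pi_{xy}$ has maximum one, $\max_zc_{yjz}=\alpha_{xj}$ for all $y$ and $j$. If $\alpha_{xj}>0$, the square matrix $(c_{yjz}/\alpha_{xj})_{y,z}$ is column-stochastic and has a one in every row. It is a permutation matrix. ∎

### 5.3 Proof of the rigidity theorem

*Proof of Theorem 8.* Call $x$ *mixed* if at least two of the weights $\alpha_{xj}$ are positive. If no prompt is mixed, (7) describes a coherence set. Suppose then that $x_0$ is mixed. Relabel the coordinates of each $\theta_j$ so that every $\sigma_{x_0j}$ is the identity.

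For $\rho\in\Delta(\mathcal Y)$, let $p^\rho\in\mathcal C$ be the model with all $\theta_j=\rho$. Thus $p^\rho(x_0)=\rho$. Let $Q:T\to T$ keep the components at mixed prompts and set the others to zero. We compare two estimates of
$$
\tau(\rho)=\operatorname{tr}\big(M'(p^\rho)\,Q\big),
$$
which is a polynomial in $\rho$.

First let $\rho$ be a vertex of the simplex. By (7), the zero set of a cell at a mixed prompt has codimension at least two, so that cell is not pure. If $q\in\Pi$ agrees with $p^\rho$ at all unmixed prompts, (6) therefore places $M(q)$ on every facet through the vertex $p^\rho$. Hence $M(q)=p^\rho$. It follows that $M'(p^\rho)Q=0$ and $\tau(\rho)=0$.

By continuity, there is a positive $\rho$ with $\tau(\sigma\rho)<w_{x_0}$ for every permutation $\sigma$. Fix a nonzero vector $\xi$ of sum zero. After permuting $\rho$ and $\xi$ together, we may assume
$$
\gamma:=\nabla^2F(\rho)[\xi,\xi]=\max_\sigma\nabla^2F(\sigma\rho)[\sigma\xi,\sigma\xi].
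$$
Let $u\in V$ be the direction in which every $\theta_j$ moves by $\xi$. In the inner product at $p^\rho$,
$$
\|Qu\|^2\ge w_{x_0}\gamma,\qquad \|u-Qu\|^2\le(1-w_{x_0})\gamma.
$$
For this inner product, $Q$ is an orthogonal projection, and $M'(p^\rho)$ is the orthogonal projection onto $V$ by Lemma 9. Thus $\tau(\rho)=\sum_l\|Qe_l\|^2$ for any orthonormal basis $(e_l)$ of $V$. Choosing a basis that contains $u/\|u\|$ gives
$$
\tau(\rho)\ge\frac{\|Qu\|^2}{\|Qu\|^2+\|u-Qu\|^2}\ge w_{x_0},
$$
a contradiction. ∎

## 6 The Price of Incoherent Constraints

Theorem 8 concerns exact guarantees. We now determine, for the log loss, how closely they can be approached. Throughout this section $\mathcal C$ is label-free.

**Definition 13 (Regular slices).** Two cells are *tied* if they are equal on $\mathcal C$. A slice is *regular* if exactly $\dim\mathcal C$ classes of tied cells vanish at each vertex.

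This is nondegeneracy in the sense of linear programming, after duplicate coordinates are merged. Coherence sets are regular. So is the constraint $p_1+p_2+p_3=3/2$ on the probabilities of "yes" at three binary prompts. The constraint $p_1+p_2+p_3=1$ is a slice that is not regular, and the entailment $p_1\le p_2$ is not a slice.

**Theorem 14 (Trichotomy).** *Let $\mathcal C$ be a label-free closed convex set.*

1. *If $\mathcal C$ is a coherence set, then $H_N(\mathcal C)=0$ for all $N\ge1$.*
2. *If $\mathcal C$ is any other regular slice, then $e^{-KN}\le H_N(\mathcal C)\le e^{-cN}$ for all large $N$.*
3. *In every remaining case, for all large $N$,*
$$
\frac{c}{N\log N}\le H_N(\mathcal C)\le\frac{d-1}{N+1}.
$$
*If $\mathcal C$ is a slice, the lower bound in this case improves to $c/N$.*

We prove the lower bounds of the third case first, and then treat regular slices.

### 6.1 Inequality constraints

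At an inequality constraint, a mechanism must follow the baseline up to a wall and then stop. A rescaled limit of sampling mechanisms is analytic and cannot do this. The scale $\sqrt{N\log N}$ below is familiar from functional estimation (Jiao et al., 2015).

**Lemma 15.** *If $\mathcal C$ is not a slice, then $\liminf_N H_N(\mathcal C)\,N\log N>0$.*

*Proof.* Join a relative interior point $q$ of $\mathcal C$ to a point of $(\Pi\cap\operatorname{aff}\mathcal C)\setminus\mathcal C$. The segment leaves $\mathcal C$ at a positive model $v$. Choose an affine function $\ell$ that is nonnegative on $\mathcal C$, with $\ell(v)=0$ and $\ell(q)=1$. Put $p_t=v+t(q-v)$. For a small $t_0>0$, this is a positive model when $|t|\le t_0$, and it lies in $\mathcal C$ when $0\le t\le t_0$.

Let $\nu=\sqrt{N\log N}$. Suppose that along a subsequence there are mechanisms $M_N$ with defects $h_N=o(\nu^{-2})$. Put $f(t)=\ell(M_N(p_t))$. Apply the first part of (4) with truths $p_t$ and $v$, and then the second part. This gives
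$$
\begin{aligned}
|f(t)-t|&\le K\sqrt{h_N} &&(0\le t\le t_0),\\
|f(t)|&\le K(|t|+\sqrt{h_N}) &&(|t|\le t_0),\\
f(t)&\ge-K\sqrt{h_N} &&(|t|\le t_0).
\end{aligned}\tag{8}
$$

For complex $t$, Cauchy–Schwarz gives
$$
\Big(\sum_y|(p_t)_{xy}|\Big)^2\le\sum_y\frac{|(p_t)_{xy}|^2}{v_{xy}}\le1+K|t|^2,
$$
because the terms linear in $t$ sum to zero. By (3), $|f(t)|\le Ke^{KN|t|^2}$.

Consider $g(t)=f(t)/(t+\mathrm i/\nu)$ on the upper half-disc of radius $r=\sqrt{(\log N)/N}$. By (8), $|g|\le K$ on the diameter. On the arc, $|g|\le N^K$. The harmonic measure of the arc at $t$ is
$$
\frac2\pi\arg\frac{r+t}{r-t}\le\frac{2|t|}r.
$$
The maximum principle for $\log|g|$ gives $|g(t)|\le Ke^{K\nu|t|}$, since $(\log N)/r=\nu$. Using complex conjugation for the lower half-disc, we obtain
$$
|\nu f(z/\nu)|\le K(1+|z|)e^{K|z|}\qquad(|z|\le\log N).
$$

By Montel's theorem, a subsequence of the functions $\nu f(z/\nu)$ converges to an entire function. The first line of (8) shows that the limit equals $z$ for $z\ge0$, and hence everywhere. The third line shows that it is nonnegative at $z=-1$. This is a contradiction. ∎

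### 6.2 Degenerate vertices

Near a vertex, answers of probability about $1/N$ are observed only a few times. We examine the mechanism at that scale.

**Lemma 16.** *Let $v\in\mathcal C$ have zero cells $Z$, and suppose that the restriction $u\mapsto u_Z$ is injective on $V$. If $\liminf_N NH_N(\mathcal C)=0$, then:*

1. *every $u\in V$ with $u_Z\ge0$ lies in the closed tangent cone of $\mathcal C$ at $v$;*
2. *$Z$ consists of exactly $\dim\mathcal C$ classes of tied cells.*

*Proof.* Take mechanisms $M_N$ with defects $h_N=o(1/N)$ along a subsequence. Define
$$
W=\{u_Z:u\in V\},\qquad U=\{t\pi_Z:t>0,\ \pi\in\operatorname{relint}\mathcal C\}.
$$
The cone $U$ is open in $W$ and consists of positive vectors.

**Step 1: an analytic limit.** For $\lambda\in\mathbb R_+^Z$ and large $N$, define a baseline by
$$
p^\lambda_{xy}=\frac{\lambda_{xy}}N\ \text{ on }Z,\qquad p^\lambda_{xy}=v_{xy}\Big(1-\frac1N\sum_{z:(x,z)\in Z}\lambda_{xz}\Big)\ \text{ off }Z.
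$$
Let $R_N(\lambda)=N\,M_N(p^\lambda)_Z$, a polynomial in $\lambda$. By (1) and (4) with truth $v$,
$$
\sum_{i\in Z}w_iR_N(\lambda)_i\le N\,\mathsf D(v\|p^\lambda)+Nh_N=\sum_{i\in Z}w_i\lambda_i+o(1).
$$
If $\lambda$ is complex with all $|\lambda_i|\le r$, then $|p_i^\lambda|\le\frac{N+dr}{N-dr}\,p_i^{r\mathbf 1}$ at every cell. The polynomials (3) have nonnegative coefficients and degree $N|\mathcal X|$. Hence $|R_N(\lambda)_i|\le K_r\,R_N(r\mathbf1)_i$ for large $N$, with $K_r$ independent of $N$. By Montel's theorem, a further subsequence converges to an entire map $R$.

**Step 2: the limit is exactly safe.** Fix a positive $\lambda$ and put $q_N=M_N(p^\lambda)$. Choose $r_N\in\mathcal C$ with $\mathsf D(r_N\|q_N)\le h_N$. By (1), $N(r_N)_Z\to R(\lambda)$, so $R(\lambda)\in\overline U$. Injectivity gives $r_N=v+O(1/N)$, and therefore $q_N=v+o(N^{-1/2})$.

For $\mu=t\pi_Z\in U$, use the truth $v+(t/N)(\pi-v)\in\mathcal C$ in (4). Off $Z$, this truth, the baseline and the output are all within $o(N^{-1/2})$ of the positive coordinates of $v$. Those cells contribute $o(1/N)$ to (1). Multiplying by $N$ and passing to the limit gives
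$$
\sum_{i\in Z}w_i\psi(\mu_i,R(\lambda)_i)\le\sum_{i\in Z}w_i\psi(\mu_i,\lambda_i). \tag{9}
$$
Taking $\lambda=\mu$ shows that $R$ is the identity on $U$, and thus on $W$. By continuity $R(\mathbb R_+^Z)\subseteq\overline U$, so $W\cap\mathbb R_+^Z\subseteq\overline U$. This proves the first claim.

**Step 3: the derivative is constant on $U$.** Differentiate (9) as in Lemma 9. For each $\mu\in U$, we find that $R'(\mu)$ is the orthogonal projection onto $W$ for the inner product $\sum_{i\in Z}w_iu_iu_i'/\mu_i$. This projection is unchanged when $\mu$ is rescaled. Letting the scale tend to zero gives $R'(\mu)=R'(0)=:P$.

Self-adjointness now reads
$$
w_iP_{il}/\mu_i=w_lP_{li}/\mu_l\qquad\text{for every }\mu\in U.
$$
If $P_{il}\ne0$, cells $i$ and $l$ are proportional on $\mathcal C$, and hence tied. So $P$ is block diagonal over the classes of tied cells. Its range $W$ contains a positive vector, and every vector of $W$ is constant on each class. Each block therefore has rank one. Since $\dim W=\dim\mathcal C$, the second claim follows. ∎

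### 6.3 Regular slices

**Lemma 17 (Lower bound).** *A regular slice that is not a coherence set contains no deterministic model, and it satisfies $H_N(\mathcal C)\ge e^{-KN}$.*

*Proof.* At least $\dim\mathcal C$ facets pass through each vertex, and distinct facets come from distinct classes of cells. Regularity therefore makes $\mathcal C$ simple, and makes every cell that vanishes at a vertex pure. Every cell vanishes at some vertex, so all prompts are pure. By Lemma 11, the ties alone define a coherence set $\overline{\mathcal C}\supseteq\mathcal C$, say with $n$ classes of prompts.

A deterministic model in $\mathcal C$ would be a vertex lying on $n(d-1)$ facets. This would give $\dim\mathcal C=\dim\overline{\mathcal C}$, and the two slices would be equal. So there is no such model.

Choose a deterministic $q\in\overline{\mathcal C}$. Since $q\notin\mathcal C$, compactness shows that every model close enough to $\mathcal C$ gives probability at least $c$ to some cell where $q$ vanishes. If $M$ has defect $h$ below a fixed constant, then $M(q)_i\ge c$ for such a cell $i$.

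Let $G$ be the facet of $i$. The model $q$ vanishes at all cells of $G$, so $\operatorname{supp}q\subseteq\operatorname{supp}p^G$. Under $p^G$, the unique table of counts produced by $q$ has probability at least $e^{-KN}$. Since $p^G_i=0$, (1) and (4) give
$$
h\ge\mathsf D(p^G\|M(p^G))\ge w_iM(p^G)_i\ge c\,e^{-KN}.\qquad∎
$$

The upper bound needs *relative* accuracy, because the log loss is sensitive to very small probabilities.

**Lemma 18 (Upper bound).** *For all large $N$, a regular slice can be enforced with defect at most $e^{-cN}$ using $N$ calls in total.*

*Proof.* **Step 1: merging tied cells.** Let $\mathcal J$ be the set of classes of tied cells. Define $s(p)\in\Delta(\mathcal J)$ by $s(p)_J=\sum_{i\in J}w_ip_i$. One call produces a draw from $s(p)$. The map $s$ is a bijection from $\mathcal C$ onto a slice
$$
\mathcal C'=\{m\ge0:Am=b\}\subseteq\Delta(\mathcal J),
$$
where $A$ has full row rank. It preserves relative entropy within $\mathcal C$, and it never increases relative entropy on $\Pi$. It thus suffices to find a statistic $a\in\mathcal C'$ of $N$ draws from an arbitrary $s\in\Delta(\mathcal J)$ such that
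$$
\mathsf D(m\|\mathbb E_sa)\le\mathsf D(m\|s)+e^{-cN}\qquad\text{for all }m\in\mathcal C'. \tag{10}
$$
We first achieve this for $s$ in a neighborhood of a given $s_0$. If $s_0\notin\mathcal C'$, Proposition 6 applied to a single prompt suffices, since its negative term is bounded away from zero near $s_0$ for large $N$.

**Step 2: an analytic projection.** Let $s_0\in\mathcal C'$. Its support contains the support $\mathcal B$ of a vertex. By regularity, the columns of $A$ indexed by $\mathcal B$ form a basis. Hence $A\operatorname{diag}(s_0)A^\top$ is invertible. The analytic implicit function theorem gives a function $\lambda(s)$ near $s_0$, with $\lambda(s_0)=0$, such that
$$
R_J(s)=s_Jg_J(s),\qquad g_J(s)=\exp\big((A^\top\lambda(s))_J\big)
$$
satisfies $AR(s)=b$. For $m\in\mathcal C'$, the sum $\sum_Jm_J\log g_J(s)$ equals $\langle\lambda(s),b\rangle$ and does not depend on $m$. Taking $m=R(s)$ shows that it equals $\mathsf D(R(s)\|s)\ge0$. Therefore $\mathsf D(m\|R(s))\le\mathsf D(m\|s)$.

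**Step 3: estimating the projection.** Fix a small $\eta>0$ and split the draws in half. From the first half, Lemma 22 in the appendix gives estimators $\hat g_J\in[1-\eta,1+\eta]$ of $g_J(s)$, with bias at most $e^{-cN}$ near $s_0$. Let $\hat s$ be the empirical distribution of the second half. Put $\tilde a_J=\hat s_J\hat g_J$ for $J\notin\mathcal B$, and solve $A\tilde a=b$ for the remaining coordinates. Then $\tilde a$ is bounded and $\mathbb E\tilde a=R(s)+O(e^{-cN})$.

The coordinates of $s_0$ in $\mathcal B$ are positive. For small enough $\eta$, we therefore have $\tilde a\in\mathcal C'$ on the event $E=\{\|\hat s-s_0\|\le\eta\}$. Set $a=\tilde a$ on $E$ and $a=s_0$ otherwise.

If $\|s-s_0\|\le\eta/3$, Hoeffding's inequality gives $\mathbb P(E^c)\le e^{-cN}$ for large $N$, even after conditioning on one draw. For $J\notin\mathcal B$, exchangeability of the second half gives
$$
\mathbb Ea_J\ \ge\ \mathbb E\hat g_J\cdot s_J\cdot\mathbb P(E\mid\text{its first draw is }J)\ \ge\ (1-e^{-cN})R_J(s).
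$$
For $J\in\mathcal B$ the final inequality also holds, because $R_J(s)$ is bounded below near $s_0$ and the additive error is exponentially small. Together with Step 2, this proves (10) near $s_0$.

**Step 4: choosing a neighborhood.** Cover $\Delta(\mathcal J)$ by finitely many of these neighborhoods. Choose $\gamma>0$ so that every ball of radius $\gamma$ in the simplex lies in one of them. Use half the draws to form an empirical distribution, select a neighborhood containing the $\gamma$-ball around it, and run the corresponding statistic on the other half.

The selected neighborhood contains $s$ with probability at least $1-e^{-cN}$. The mean output is thus, coordinatewise, at least $1-e^{-cN}$ times a mixture of means satisfying (10). Convexity gives (10) for every $s$, with a smaller $c$. ∎

*Proof of Theorem 14.* The first case is Proposition 5, and the second follows from Lemmas 17 and 18. The upper bound in the third is Proposition 6. If $\mathcal C$ is not a slice, apply Lemma 15. If it is a slice but not regular, apply Lemma 16 at a vertex $v$ where regularity fails. The restriction to $Z$ is injective there, since a nonzero $u\in V$ with $u_Z=0$ would put $v\pm\varepsilon u$ in $\mathcal C$. ∎

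### 6.4 Logical constraints and sequential mechanisms

Call $\mathcal C$ *logical* if it is the convex hull of a set of deterministic models. Such a set describes the beliefs compatible with a list of logically possible answer keys.

**Corollary 19 (Dichotomy for logical constraints).** *A label-free logical set either is a coherence set or satisfies $H_N(\mathcal C)=\Theta(1/N)$.*

*Proof.* Suppose $\liminf NH_N(\mathcal C)=0$. Every vertex $v$ is deterministic, so $u\mapsto u_Z$ is injective on all of $T$, and Lemma 16 applies. By its first claim, $\Pi\cap\operatorname{aff}\mathcal C$ lies in the translated tangent cone at every vertex. A polytope is the intersection of these cones, so $\mathcal C$ is a slice. By the second claim it is regular. It contains a deterministic model, so Lemma 17 makes it a coherence set. The upper bound is Proposition 6. ∎

Thus entailment, mutual exclusion and transitivity of preferences all have price $\Theta(1/N)$. Allowing a random number of calls helps only if that number has a heavy tail.

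**Corollary 20 (Sequential mechanisms).** *Suppose a procedure with an almost surely finite number $L$ of calls enforces $\mathcal C$ and is safe for the log loss. Then*
$$
\sup_{p,x}\mathbb P(L>N)\ge H_N(\mathcal C)/d.
$$
*In the third case of Theorem 14, no moment of $L$ of order greater than one is bounded uniformly over baselines and queries.*

*Proof.* Let $\delta$ be the supremum and $M$ the law of the output. Stopping after $N$ calls, with an arbitrary default answer, gives a mechanism $M_N$ with $M_N(p)_i\ge M(p)_i-\delta$. The $N$-sample mechanism $(M_N+\delta\mathbf1)/(1+d\delta)$ is coordinatewise at least $M/(1+d\delta)$. Its defect is therefore at most $d\delta$. The last claim follows from Markov's inequality. ∎

### 6.5 Answer-level coherence

A rate of $1/N$ may seem mild, but its constant depends on the output space. We illustrate this with the answer-level constraint of Mohri, Schneider and Wu (2026).

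Take two equally likely prompts. An output is a pair in $\mathcal Y=\mathcal A\times\mathcal R$, consisting of a final answer and a reasoning trace. Let $\mathcal C_{\rm ans}$ require the two prompts to have the same marginal on $\mathcal A$, leaving their traces free. The loss is measured on complete outputs.

**Theorem 21 (Exact price on large output spaces).** *One call achieves defect at most $\log(5/4)$ for $\mathcal C_{\rm ans}$. If $|\mathcal A|$ is even, $|\mathcal R|\to\infty$ and $N^2/|\mathcal A|\to0$, then*
$$
H_N(\mathcal C_{\rm ans})\to\log(5/4).
$$

*Proof.* For the upper bound, call the query prompt with probability $4/5$ and the other prompt otherwise, and return the result. Then $M(p)\ge\frac45p$, which gives the first part of (4). If the baseline's answer marginals are $s$ and $t$, the new ones are $(4s+t)/5$ and $(s+4t)/5$. Give both prompts the normalized geometric mean of these marginals, and keep the conditional trace distributions of $M(p)$. This model shows that
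$$
\mathsf D(\mathcal C_{\rm ans}\|M(p))\le-\log\sum_a\tfrac15\sqrt{(4s_a+t_a)(s_a+4t_a)}\le\log\tfrac54,
$$
where we used $(4s_a+t_a)(s_a+4t_a)\ge4(s_a+t_a)^2$.

For the lower bound, let $M$ have defect $h$. Draw independent uniform traces $r(x,a)\in\mathcal R$, and consider two random baselines.

- In the first, prompt $x$ outputs $(a,r(x,a))$ with $a$ uniform on $\mathcal A$.
- In the second, $\mathcal A$ is split uniformly at random into halves $\mathcal A_1,\mathcal A_2$, and prompt $x$ outputs $(a,r(x,a))$ with $a$ uniform on $\mathcal A_x$.

In both experiments, the $2N$ sampled final answers are distinct with probability $1-O(N^2/|\mathcal A|)$. Conditioned on this event, the samples have the same law. Let $\gamma$ be the probability, in the first experiment with a uniform query, that the returned final answer was sampled at the query prompt.

The first baseline lies in $\mathcal C_{\rm ans}$. By (4) and data processing, the output falls in its support with probability at least $e^{-h}$. The trace of a final answer not sampled at the query prompt is independent of the samples. Therefore
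$$
e^{-h}\le\gamma+1/|\mathcal R|.
$$

In the second experiment, some realization returns a final answer in $\mathcal A_x$ on a uniform query $x$ with probability $\gamma'\ge\gamma-o(1)$. Under every model in $\mathcal C_{\rm ans}$, this event has probability $1/2$. Data processing and the second part of (4) give
$$
h\ge-\tfrac12\log\big(4\gamma'(1-\gamma')\big).
$$
If $\gamma\le4/5$, the first bound gives $h\ge\log(5/4)-o(1)$. Otherwise the second does. ∎

When final answers are long strings, exponentially many samples are therefore asymptotically no better than one.

## 7 Conclusion

With exact probabilities, every closed convex constraint supports safe self-improvement. With boundedly many samples, only linear equalities allow every violation to be strictly improved at no risk, and among label-free constraints only coherence can be safely enforced. This establishes the necessity of coherence for arbitrary label-free convex sets and for each smooth Bregman divergence separately. The trichotomy measures the cost of every alternative under the log loss.

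Several questions remain. We have not determined whether the logarithm in Theorem 14 is needed for sets that are neither slices nor logical. Our rates concern the log loss, and other divergences may divide the non-coherent constraints differently. Finally, it would be useful to know which families of constraints have a price that tends to zero uniformly in the size of the output space.

## References

- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability* 3, 1975.
- W. Hoeffding. Range preserving unbiased estimators in the multinomial case. *Journal of the American Statistical Association* 79, 1984.
- A. Huang et al. Self-improvement in language models: the sharpening mechanism. arXiv:2412.01951, 2024.
- K. Jiang, M. Austern, E. Dobriban and J. M. Klusowski. Statistical attribute alignment for black-box generative AI via output post-processing. arXiv:2609.31607, 2026.
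- J. Jiao, K. Venkat, Y. Han and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61, 2015.
- T. Kato. Sharp and stable label-free calibration certificates from logical coherence. arXiv:2610.21567, 2026.
- M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation* 4, 1994.
- Y. Kong, M. Song, Y. Wang and Y. Wu. Calibration without ground truth. arXiv:2601.19862, 2026.
- C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
- M. Mohri, J. Schneider and Y. Wu. Coherence mechanisms for provable self-improvement. arXiv:2511.08440, 2025.
- M. Mohri, J. Schneider and Y. Wu. Distributional alignment games for answer-level fine-tuning. arXiv:2604.27166, 2026.
- Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability* 15, 2005.
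- R. Niazadeh, R. Paes Leme and J. Schneider. Combinatorial Bernoulli factories: matchings, flows and other polytopes. *STOC*, 2021. arXiv:2011.03865.
- R. Paes Leme and R. Niazadeh. Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223, 2026.
- R. Paes Leme and J. Schneider. Multiparameter Bernoulli factories. arXiv:2202.07216, 2022.
- J. Predd, R. Seiringer, E. Lieb, D. Osherson, H. V. Poor and S. Kulkarni. Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory* 55, 2009.
- T. Qiu, A. H. Ismail, Z. He and S. Feng. Self-improvement as coherence optimization: a theoretical account. arXiv:2601.13566, 2026.
- X. Wang et al. Self-consistency improves chain of thought reasoning in language models. *ICLR*, 2023.

## Appendix A. Estimating an Analytic Function

**Lemma 22 (Bounded estimators with exponentially small bias).** *Let $g$ be real analytic near a point $s_0$ of a finite simplex, and let $\eta>0$. There are $\delta,c>0$ such that, for all large $N$, some statistic $\hat g$ of $N$ independent draws satisfies $|\hat g-g(s_0)|\le\eta$ always, and*
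$$
|\mathbb E_s\hat g-g(s)|\le e^{-cN}
$$
*for every distribution $s$ with $\|s-s_0\|\le\delta$.*

*Proof.* All norms are Euclidean. Write $g(s_0+u)=g(s_0)+\sum_{j\ge1}T_j[u,\dots,u]$, where the multilinear forms satisfy $\|T_j\|\le L^j$ for some $L\ge1$. Choose $\delta$ within the range of this expansion, with $3L\delta\le\min(1,\eta)/2$. Choose $0<\varepsilon<1$ with $\sqrt{2\varepsilon}\le\delta$ and $\varepsilon\log(2L)\le\delta^2/8$. Put $n=\lfloor\varepsilon N\rfloor$.

For each $j\le n$, take $j$ disjoint batches of $\lfloor N/j\rfloor$ draws, with empirical distributions $\hat s^{j,1},\dots,\hat s^{j,j}$. Different values of $j$ reuse the same draws. Define
$$
\tilde g=g(s_0)+\sum_{j=1}^nT_j[\hat s^{j,1}-s_0,\dots,\hat s^{j,j}-s_0].
$$
The batches within each term are independent, so $\mathbb E_s\tilde g$ is the Taylor polynomial of degree $n$. It differs from $g(s)$ by at most $2^{-n}$. Also $|\tilde g-g(s_0)|\le n(2L)^n$ always.

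The average $\frac1j\sum_l\|\hat s^{j,l}-s\|$ has mean at most $\lfloor N/j\rfloor^{-1/2}\le\delta$. Changing one draw changes it by at most $2\sqrt2/N$. By the bounded differences inequality (McDiarmid, 1989), it exceeds $2\delta$ with probability at most $e^{-\delta^2N/4}$.

Outside the union of these $n$ events, the inequality of arithmetic and geometric means gives $\prod_l\|\hat s^{j,l}-s_0\|\le(3\delta)^j$ for every $j$. In that case
$$
|\tilde g-g(s_0)|\le\sum_{j\ge1}(3L\delta)^j\le\eta.
$$
Let $\hat g$ be $\tilde g$ clipped to $[g(s_0)-\eta,\ g(s_0)+\eta]$. Clipping changes the mean by at most $n^2(2L)^ne^{-\delta^2N/4}$, which is exponentially small in $N$. ∎
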